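\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\IRI}{\mathbf{IRI}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathbb{L}}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Rumsfeld Ignorance in the Modal Cube:\\ Completeness and Finite Axiomatizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jie Fan axiomatized the single-agent logic of ignorance and Rumsfeld ignorance over all, serial, and reflexive proper bi-frames, using an infinite family of rules. Fan asked for finite axiomatizations of the minimal logic and of extensions such as S4, KD45 and S5. We settle this problem for all fifteen classes of proper bi-frames in the modal cube, each frame condition being imposed on both accessibility relations. Every class has an explicit sound and strongly complete system. For eleven classes, including K, S4, KD45 and S5, our system is finite. For the other four, namely KT, KB, KDB and KTB, no finite Hilbert calculus in the same language exists, even if arbitrary schematic rules are allowed. In fact, there is no such calculus in a bounded number of variables.
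\end{abstract}

\section{Introduction}

To be ignorant whether $\phi$ is to know neither $\phi$ nor its negation. The logic of this notion, written $I\phi$, is formally the logic of contingency, and its axiomatizations are well understood~\cite{Humberstone,Kuhn,Zolin,FWD15}. Fine~\cite{Fine} drew attention to a second notion: one is \emph{Rumsfeld ignorant} of $\phi$, written $I^R\phi$, when one is ignorant whether $\phi$ without knowing that one is.

If a single accessibility relation interprets both notions, then $I$ defines $I^R$. This observation, due to Yanjing Wang, led Fan~\cite{Fan} to introduce \emph{proper bi-frames}. These carry a relation $R$ for ignorance and a relation $R^\bullet\supseteq R$ for knowledge of ignorance. Fan's main results are that a system $\mathbb{IRIK}$ is sound and strongly complete for all, and for serial, proper bi-frames, and that an extension $\mathbb{IRIT}$ is so for reflexive ones. Both systems contain an infinite family of rules, R-MIX. The transitive, symmetric and Euclidean cases are left open in~\cite[Sec.~4]{Fan}. Finite axiomatizations of the minimal logic, and of extensions such as S4, KD45 and S5, are asked for in~\cite[Sec.~6]{Fan}.

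We answer these questions. Imposing some of seriality (D), reflexivity (T), symmetry (B), transitivity (4) and Euclideanness (5) on both relations yields the familiar fifteen classes of the modal cube.

\begin{theorem}\label{thm.main}
Let the language have countably infinitely many propositional variables. Each system in the following table is sound and strongly complete for each class of proper bi-frames in its row.
\[
\begin{array}{|l|l|l|}
\hline
\text{Classes}&\text{System}&\text{Finitely axiomatizable}\\ \hline
\mathbf{K},\ \mathbf{KD}&\LL_K&\text{yes}\\
\mathbf{K4},\ \mathbf{KD4}&\LL_4&\text{yes}\\
\mathbf{S4}&\LL_4+\text{I-T}&\text{yes}\\
\mathbf{K45},\ \mathbf{KD45}&\LL_{45}&\text{yes}\\
\mathbf{KB5},\ \mathbf{S5}&\LL_{45}+\text{I-T}&\text{yes}\\
\mathbf{K5},\ \mathbf{KD5}&\LL_5&\text{yes}\\ \hline
\mathbf{KT}&\mathbb{IRIT}\text{ (Fan)}&\text{no}\\
\mathbf{KB},\ \mathbf{KDB}&\LL_B&\text{no}\\
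\mathbf{KTB}&\LL_{TB}&\text{no}\\ \hline
\end{array}
\]
The first six systems have finitely many axiom schemes, and their only rules are modus ponens, necessitation for $\neg I$, and replacement of equivalents. For the last four classes, no set of schematic axioms and rules in a bounded number of variables generates exactly the valid formulas.
\end{theorem}

The completeness of $\mathbb{IRIT}$ is Fan's theorem, which we quote; the rest is proved here. In particular, Fan's infinite family of rules can be dispensed with in the minimal logic, while in the reflexive logic no finite collection of schematic rules can replace it.

We borrow several tools from contingency logic: Kuhn's canonical relation~\cite{Kuhn}, the addition of loops at endpoints~\cite{Humberstone,FWD15}, and the almost-definability of necessity and the copying of endpoints in symmetric models, due to Fan, Wang and van Ditmarsch~\cite{FWD14,FWD15}. Ding and Yang~\cite{DY} recently gave a general approach to axiomatizing bundled modalities that satisfy a convexity axiom, and observed that Rumsfeld ignorance falls outside it. We work with \emph{known} ignorance, $I\phi\land\neg I^R\phi$, which is convex; our axiom A-Dis is a form of their convexity axiom. Refuting finite axiomatizability by counting variables is a classical method, see e.g.~\cite{MSS}. That method is ordinarily applied with a fixed stock of rules, and we supplement it with a translation that handles arbitrary ones.

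Sec.~\ref{sec.syn} fixes the language and its semantics. Sec.~\ref{sec.min} gives the finite minimal system, and Sec.~\ref{sec.ext} treats the transitive, Euclidean and symmetric classes. Sec.~\ref{sec.neg} proves the negative part of Thm.~\ref{thm.main}. Sec.~\ref{sec.app} draws consequences for Fan's systems and Fine's results, and Sec.~\ref{sec.con} concludes.

\section{Syntax and Semantics}\label{sec.syn}

Let $\mathbf P$ be a countably infinite set of propositional variables.

\begin{definition}[Language]
The formulas of $\IRI$ are given by
\[\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid I\phi\mid I^R\phi\qquad(p\in\mathbf P).\]
\end{definition}

A \emph{proper bi-frame} is a triple $\lr{S,R,R^\bullet}$ with $S\neq\emptyset$ and $R\subseteq R^\bullet\subseteq S\times S$. From now on, `frame' means proper bi-frame, and a \emph{model} is a frame with a valuation. A frame is serial, reflexive, and so on, if both of its relations are. We write $R(s)$ for the set of $R$-successors of $s$, and put $U(s)=\{s\}\cup R^\bullet(s)$. A formula \emph{splits} a set of states if it is true at some member and false at another.

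\begin{definition}[Semantics~\cite{Fan}]
Variables and Boolean connectives have their usual clauses, and
\[
\begin{array}{|lll|}
\hline
\M,s\vDash I\phi&\text{iff}&\phi\text{ splits }R(s)\\
\M,s\vDash I^R\phi&\text{iff}&\M,s\vDash I\phi\text{ and }\M,t\nvDash I\phi\text{ for some }t\in R^\bullet(s)\\
\hline
\end{array}
\]
\end{definition}

We use the following abbreviations. The formula $A\phi$ expresses known ignorance, and $[\chi]\phi$ is a version of the almost-definability schema of~\cite{FWD14}.
\begin{align*}
A\phi&:=I\phi\land\neg I^R\phi,&
[\chi]\phi&:=I\chi\land\neg I(\phi\lor\chi)\land\neg I(\phi\lor\neg\chi),\\
\boxplus\phi&:=\phi\land\neg I\phi,&
\lr{\chi}\phi&:=I\chi\land\neg[\chi]\neg\phi.
\end{align*}

\begin{proposition}\label{prop.abbr}
At any state $s$ of any model:
\begin{itemize}
\item[(a)] $A\phi$ holds iff $\phi$ splits $R(t)$ for every $t\in U(s)$.
\item[(b)] $[\chi]\phi$ (resp.\ $\lr\chi\phi$) holds iff $I\chi$ holds and $\phi$ is true at every (resp.\ some) member of $R(s)$.
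\item[(c)] If $sRs$, then $\boxplus\phi$ holds iff $\phi$ is true throughout $R(s)$.
\end{itemize}
\end{proposition}

\begin{proof}
Items (a) and (c) are immediate. For (b), if $\chi$ splits $R(s)$, then each of $\phi\lor\chi$ and $\phi\lor\neg\chi$ is true somewhere in $R(s)$. So neither splits $R(s)$ iff both are true throughout it, that is, iff $\phi$ is.
\end{proof}

A set of formulas is \emph{consistent} in a system if the system proves the negation of no finite conjunction of its members. A system is \emph{strongly complete} for a class if every consistent set is satisfiable on a frame of the class.

\section{Minimal Logic}\label{sec.min}

\subsection{Proof system and Soundness}

\begin{definition}
The \emph{core system} $\C$ consists of a finite schematic axiomatization of classical propositional logic with modus ponens, together with
\[
\begin{array}{llll}
\text{I-Equ}&I\phi\lra I\neg\phi&\text{IR-Equ}&I^R\phi\lra I^R\neg\phi\\
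\text{I-Con}&I(\phi\land\psi)\to I\phi\lor I\psi&\text{RI-I}&I^R\phi\to I\phi\\
\text{I-Dis}&I(\phi\lor\psi)\land I(\neg\phi\lor\chi)\to I\phi&\text{MIX}&I\phi\land I(I\phi\lor\chi)\to I^R\phi
\end{array}
\]
\[
\text{R-NI}\ \frac{\phi}{\neg I\phi}\qquad
\text{RE-I}\ \frac{\phi\lra\psi}{I\phi\lra I\psi}\qquad
\text{RE-RI}\ \frac{\phi\lra\psi}{I^R\phi\lra I^R\psi}
\]
The system $\LL_K$ adds to $\C$ the single scheme
\[\text{A-Dis}\qquad A(\phi\lor\psi)\land A(\neg\phi\lor\chi)\to A\phi.\]
\end{definition}

The core is taken from~\cite{Fan}. In our notation, $\mathbb{IRIK}$ is $\C$ together with the rules
\[\text{R-MIX}_n\qquad\frac{I\chi_1\land\dots\land I\chi_n\to I\phi}{A\chi_1\land\dots\land A\chi_n\to\neg I^R\phi}\qquad(n\in\mathbb N).\]

\begin{proposition}
The axioms of $\LL_K$ are valid, and its rules preserve validity, on every frame.
\end{proposition}

\begin{proof}
For $\C$ this is a direct check, as in~\cite[Prop.~11]{Fan}; properness is used for MIX. For A-Dis, apply I-Dis at each member of $U(s)$ and use Prop.~\ref{prop.abbr}(a).
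\end{proof}

\subsection{Completeness}

The next two lemmas apply to all the extensions of $\C$ defined in this paper. Fix one, and let $S^c$ be the set of its maximal consistent sets. A formula \emph{splits} a subset of $S^c$ if it belongs to some but not all of its members. For $s\in S^c$ put
\begin{gather*}
\sI(s)=\{\phi\mid I\phi\in s\},\qquad \sA(s)=\{\phi\mid A\phi\in s\},\\
\lambda(s)=\{\phi\mid I(\phi\lor\psi)\notin s\text{ for all }\psi\}.
\end{gather*}
Call $s$ \emph{live} if $\sI(s)\neq\emptyset$, and \emph{dead} otherwise. Each of our systems is sound on the one-state reflexive frame, so dead sets exist. Define
\[R^c(s)=\{t\in S^c\mid\lambda(s)\subseteq t\}\ \text{ for live }s,\qquad R^c(s)=\{s\}\ \text{ for dead }s.\]
Item (a) below is essentially Kuhn's~\cite{Kuhn}.

\begin{lemma}\label{lem.can}
Let $s,t\in S^c$.
\begin{itemize}
\item[(a)] $I\phi\in s$ iff $\phi$ splits $R^c(s)$. Hence $R^c$ is serial, and Prop.~\ref{prop.abbr}(b),(c) hold for $R^c$ with membership in place of truth.
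\item[(b)] $\sA(s)$ is a subset of $\sI(s)$ closed under negation and provable equivalence. If $sR^ct$, then $\sA(s)\subseteq\sI(t)$.
\item[(c)] If every formula in $t$ belongs to some member of $R^c(s)$, then $sR^ct$.
\end{itemize}
\end{lemma}

\begin{proof}
Everything is immediate for dead $s$, so let $s$ be live.

(a) By R-NI, RE-I and I-Con, the set $\lambda(s)$ contains the theorems and is closed under provable implication and conjunction. By Lindenbaum's Lemma, it is therefore the set of formulas common to all members of $R^c(s)$. If $I\phi\notin s$, then I-Dis puts $\phi$ or $\neg\phi$ in $\lambda(s)$. If $I\phi\in s$, then neither is in $\lambda(s)$, by I-Equ and the choice $\psi=\bot$.

(b) The closure properties follow from I-Equ, IR-Equ and the replacement rules. If $A\phi\in s$, then $I\phi\in\lambda(s)$ by MIX.

(c) If $\phi\in\lambda(s)\setminus t$, then $\neg\phi$ belongs to $t$ and to no member of $R^c(s)$.
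\end{proof}

To witness $I^R\phi$, all that matters about an $R^\bullet$-successor is its set of $R$-successors. We exploit this by allowing auxiliary states for which no truth lemma is required.

\begin{lemma}[Truth Lemma]\label{lem.truth}
Suppose that some states $x$ of a frame carry labels $\ell(x)\in S^c$, and that every $R$-successor of every state is labelled. Read `splits' in terms of labels, and suppose that for every labelled $x$ and every $\phi$:
\begin{itemize}
\item[(L1)] $I\phi\in\ell(x)$ iff $\phi$ splits $R(x)$;
\item[(L2)] if $A\phi\in\ell(x)$, then $\phi$ splits $R(y)$ for all $y\in R^\bullet(x)$;
\item[(L3)] if $I^R\phi\in\ell(x)$, then there is $y\in R^\bullet(x)$ such that $\phi$ does not split $R(y)$.
\end{itemize}
Make each variable true at the states whose labels contain it. Then $x\vDash\phi$ iff $\phi\in\ell(x)$, for all labelled $x$ and all $\phi$.
\end{lemma}

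\begin{proof}
By induction on formulas. Since all $R$-successors are labelled, the hypothesis for $\phi$ makes the two senses of `$\phi$ splits $R(y)$' agree for every state $y$. So (L1) settles $I\phi$. If $I^R\phi\in\ell(x)$, then $x\vDash I^R\phi$ by RI-I, (L1) and (L3). Otherwise $I\phi\notin\ell(x)$ or $A\phi\in\ell(x)$, and $x\nvDash I^R\phi$ by (L1) or (L2).
\end{proof}

Whenever members of $S^c$ are used as states, they label themselves.

\begin{theorem}\label{thm.k}
$\LL_K$ is sound and strongly complete for $\mathbf K$ and for $\mathbf{KD}$.
\end{theorem}

\begin{proof}
Add to $S^c$ an unlabelled state $\hat X$ for each nonempty $X\subseteq S^c$, with $R(\hat X)=R^\bullet(\hat X)=X$. For $s\in S^c$ put $R(s)=R^c(s)$, and let $sR^\bullet y$ iff every member of $\sA(s)$ splits $R(y)$. By Lemma~\ref{lem.can}, this is a serial proper bi-frame satisfying (L1) and (L2).

For (L3), let $I^R\phi\in s$. If $\sA(s)=\emptyset$, take $y=\hat X$ with $X$ a singleton. Otherwise consider $X^+=\{t\mid\phi\in t\}$ and $X^-=\{t\mid\neg\phi\in t\}$. Neither is split by $\phi$, so it suffices that one of them be split by all members of $\sA(s)$. Suppose neither is. Since $\sA(s)$ is closed under negation, it contains $\psi,\chi$ with $\vdash\phi\to\psi$ and $\vdash\neg\phi\to\chi$. It then contains their equivalents $\phi\lor\psi$ and $\neg\phi\lor\chi$. By A-Dis we get $A\phi\in s$, which contradicts $I^R\phi\in s$.

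By Lemma~\ref{lem.truth}, every maximal consistent set is satisfied on this frame.
\end{proof}

\section{Extensions}\label{sec.ext}

The relation $R$ is governed by the following schemes. The first is Fan's, and $\mathbb{IRIT}=\mathbb{IRIK}+\text{I-T}$. The others transcribe the usual modal axioms by means of Prop.~\ref{prop.abbr}.
\[
\begin{array}{ll}
\text{I-T}&\phi\land I(\phi\lor\psi)\to I\phi\\
\text{I-4}&[\chi]\phi\to[\chi](I\psi\to[\psi]\phi)\\
\text{I-5}&\lr\chi\phi\to[\chi]\lr\chi\phi\\
\text{I-B}&\phi\land I\chi\to[\chi]\neg[\psi]\neg\phi\\
\text{I-TB}&\phi\to{\boxplus}\neg{\boxplus}\neg\phi
\end{array}
\]
The scheme I-T holds at every state that is $R$-reflexive or has no $R$-successor. By Prop.~\ref{prop.abbr}, the other four are valid on transitive, Euclidean, symmetric, and reflexive symmetric frames, respectively.

\begin{lemma}\label{lem.frame}\
\begin{itemize}
\item[(a)] $sR^cs$ iff $s$ contains all instances of I-T.
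\item[(b)] If the system has I-4, then $R^c$ is transitive. If it has I-5, then $R^c$ is Euclidean.
\item[(c)] If it has I-B, then $R^c$ is symmetric on live sets. If it has I-T and I-TB, then $R^c$ is symmetric.
\end{itemize}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem.can}(a) throughout.

(a) The direction from left to right is immediate. If $sR^cs$ fails, then $s$ contains some $I\chi$, and some $\phi$ that belongs to no member of $R^c(s)$. Thus $\phi\land I(\phi\lor\chi)\land\neg I\phi\in s$.

(b) Let $sR^ctR^cv$. We may assume that $I\chi\in s$ and $I\psi\in t$ for some $\chi,\psi$, since otherwise $s=t$ or $t=v$. For $\phi\in\lambda(s)$, I-4 gives $[\psi]\phi\in t$, so $\phi\in v$. Next let $t,v\in R^c(s)$, where we may again assume $I\chi\in s$. For $\phi\in v$ we have $\lr\chi\phi\in s$, so $\lr\chi\phi\in t$ by I-5. Lemma~\ref{lem.can}(c) gives $tR^cv$.

(c) Let $sR^ct$, with $s,t$ live in the first case. In either case the axioms put each $\phi\in s$ in some member of $R^c(t)$. Apply Lemma~\ref{lem.can}(c).
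\end{proof}

\subsection{Transitive logics}

\begin{definition}
$\LL_4$ extends $\C$ with I-4 and
\[
\begin{array}{ll}
\text{A4-1}&A\phi\to[\phi]A\phi\\
\text{A4-2}&A\phi\land A\psi\to A(\phi\land A\psi)\\
\text{A4-3}&A(\psi\land I\phi)\to A\phi.
\end{array}
\]
$\LL_{45}$ extends $\LL_4$ with I-5 and
\[
\begin{array}{ll}
\text{A45-1}&I\chi\land\neg A\phi\to[\chi]\neg A\phi\\
\text{A45-2}&A\phi\land\neg A\psi\to A(\phi\land\neg A\psi).
\end{array}
\]
\end{definition}

\begin{theorem}\label{thm.trans}
The following systems are sound and strongly complete: $\LL_4$ for $\mathbf{K4}$ and $\mathbf{KD4}$; $\LL_4+\text{I-T}$ for $\mathbf{S4}$; $\LL_{45}$ for $\mathbf{K45}$ and $\mathbf{KD45}$; and $\LL_{45}+\text{I-T}$ for $\mathbf{KB5}$ and $\mathbf{S5}$.
\end{theorem}

\begin{proof}
\emph{Soundness.} On a transitive frame, $R(t)\subseteq U(t)\subseteq U(s)$ whenever $t\in U(s)$. So a formula $A\psi$ true at $s$ is true throughout $U(s)$, which gives A4-1 and A4-2. If $A(\psi\land I\phi)$ holds at $s$, then each $t\in U(s)$ has an $R$-successor satisfying $I\phi$, and so satisfies $I\phi$ itself. This gives A4-3.

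Suppose the frame is also Euclidean. The two further axioms are trivial at $s$ unless $sRv$ for some $v$. In that case $R(v)=R(s)$, and $U(t)=R^\bullet(s)$ for all $t\in R^\bullet(s)$. Hence, at every member of $U(s)$, the formula $A\psi$ says that $I\psi$ holds throughout $R^\bullet(s)$. It is thus constant on $U(s)$, and both axioms follow. Finally, $\mathbf{KB5}$ frames are transitive, and in them every state with an $R$-successor is $R$-reflexive.

\emph{Completeness.} On $S^c$ take $R=R^c$. Let $sR^\bullet t$ mean $\sA(s)\subseteq\sA(t)$ for the first two systems, and $\sA(s)=\sA(t)$ for the last two. This is a preorder, respectively an equivalence relation. It contains $R^c$ by A4-1 and, in the second case, A45-1. By Lemmas~\ref{lem.can} and~\ref{lem.frame}, the four frames belong to $\mathbf{KD4}$, $\mathbf{S4}$, $\mathbf{KD45}$ and $\mathbf{S5}$ respectively, and satisfy (L1) and (L2).

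For (L3), let $I^R\phi\in s$. If $\sA(s)=\emptyset$, any dead set is a witness. Otherwise choose $\chi\in\sA(s)$. Let $\Gamma$ consist of the formulas $A\psi\in s$ and, for the last two systems, the formulas $\neg A\psi\in s$. Any maximal consistent extension of $\Gamma\cup\{\neg I\phi\}$ is a witness. If there is none, then $\vdash\gamma\to I\phi$ for a finite conjunction $\gamma$ of members of $\Gamma$. Repeated use of A4-2 and, where present, A45-2 gives $\chi\land\gamma\in\sA(s)$. This formula is provably equivalent to $(\chi\land\gamma)\land I\phi$, so A4-3 yields $A\phi\in s$, a contradiction. Now apply Lemma~\ref{lem.truth}.
\end{proof}

\subsection{Euclidean logic}

On a Euclidean frame, a set of $R$-successors lies inside one cluster but need not exhaust it. We use auxiliary states as in Thm.~\ref{thm.k}, together with axioms that permit reasoning one cluster at a time.

\begin{definition}
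$\LL_5$ extends $\C$ with I-5 and
\[
\begin{array}{ll}
\text{A5-1}&\neg IA\phi\\
\text{A5-2}&A\phi\land[\phi]\gamma\to A(\phi\land\gamma)\\
\text{A5-3}&A\phi\land A\psi\to A(({\boxplus}\xi\land\phi)\lor(\neg{\boxplus}\xi\land\psi))\\
\text{A5-4}&I\phi\land\bigwedge_{j=1}^4\bigl(A(\chi_j\land\neg\delta_j)\lor[\phi]A(\chi_j\land\neg\delta_j)\bigr)\to A\phi.
\end{array}
\]
Here A5-2 stands for three schemes, in which $\gamma$ is $A\psi$, or $\neg A\psi$, or an arbitrary instance of I-T. In A5-4,
\[\delta_1=\phi\land{\boxplus}\xi,\quad\delta_2=\phi\land\neg{\boxplus}\xi,\quad\delta_3=\neg\phi\land{\boxplus}\xi',\quad\delta_4=\neg\phi\land\neg{\boxplus}\xi'.\]
\end{definition}

\begin{proposition}
$\LL_5$ is sound for $\mathbf{K5}$.
\end{proposition}

\begin{proof}
For a Euclidean relation, the successors of a given state are reflexive and all have the same successors. The new axioms are trivial at $s$ if $R(s)=\emptyset$. Otherwise there is a set $C\supseteq R^\bullet(s)$ with $R^\bullet(v)=C$ for every $v\in C$. Each $A\psi$ is constant on $C$. For $t\in U(s)$ we have $R(t)\subseteq C$, all instances of I-T hold throughout $R(t)$, and each ${\boxplus}\xi$ is constant on $R(t)$. These facts give A5-1, A5-2 and A5-3.

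If the antecedent of A5-4 holds at $s$, then each $\chi_j\land\neg\delta_j$ splits $R(t)$ for every $t\in R^\bullet(s)$. If $\phi$ did not split such a set $R(t)$, one of the $\delta_j$ would be true throughout it, which is impossible. So $A\phi$ holds at $s$.
\end{proof}

Fix a live $w\in S^c$. By A5-1, the set $\Delta=\sA(v)$ is the same for all $v\in R^c(w)$. Put
\[C_0=\{t\in S^c\mid tR^ct\text{ and }\sA(t)=\Delta\}.\]
By A5-1 and Lemma~\ref{lem.frame}(b), we have $R^c(x)\subseteq C_0$ for all $x\in C_0\cup\{w\}$. On $C_0$ the relation $R^c$ is an equivalence relation, whose classes we call \emph{cells}.

\begin{lemma}\label{lem.euc}
If $x\in C_0\cup\{w\}$ and $I^R\phi\in x$, then some nonempty subset of a cell is split by every member of $\sA(x)\cup\Delta$, but not by $\phi$.
\end{lemma}

\begin{proof}
Choose $v\in R^c(x)$ and put $B=\sA(x)\cup\sA(v)=\sA(x)\cup\Delta$. If $B=\emptyset$, take $\{t\}$ for a dead $t$; this is a cell. So let $B\neq\emptyset$, and suppose the conclusion fails.

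By Lemma~\ref{lem.frame}(a), $C_0$ is the set of maximal consistent extensions of
\[\Gamma=\{A\psi\mid\psi\in\Delta\}\cup\{\neg A\psi\mid\psi\notin\Delta\}\cup\{\text{instances of I-T}\}.\]
Applying A5-2 in $x$ and in $v$, we see that $B$ is closed under conjunction with members of $\Gamma$.

Write $\beta(\chi)={\boxplus}\neg(\phi\land\chi)$. This formula belongs to $t\in C_0$ iff no member of the cell of $t$ contains both $\phi$ and $\chi$. For each cell $D$, some $\chi\in B$ fails to split $\{t\in D\mid\phi\in t\}$. Negating $\chi$ if necessary, we get $\beta(\chi)$ throughout $D$. Thus $\Gamma\cup\{\neg\beta(\chi)\mid\chi\in B\}$ is inconsistent, and a finite disjunction of formulas $\beta(\chi)$ with $\chi\in B$ holds throughout $C_0$.

If $\chi,\chi'$ both belong to $\sA(x)$, or both to $\sA(v)$, then by A5-3 so does
\[\chi''=(\beta(\chi)\land\chi)\lor(\neg\beta(\chi)\land\chi').\]
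Since $\beta(\chi)$ is constant on each cell, $\beta(\chi)\lor\beta(\chi')\to\beta(\chi'')$ holds throughout $C_0$. Hence two disjuncts suffice: there are $\chi_1,\chi_2\in B$, possibly equal, with $\beta(\chi_1)\lor\beta(\chi_2)$ throughout $C_0$.

Take $\xi=\neg(\phi\land\chi_1)$. Then $\chi_j\to\neg\delta_j$ holds throughout $C_0$ for $j=1,2$. So $\vdash\chi_j\land\gamma\to\neg\delta_j$ for a finite conjunction $\gamma$ from $\Gamma$. Replacing $\chi_j$ by $\chi_j\land\gamma$, we obtain $\chi_j\land\neg\delta_j\in B$. The same argument for $\neg\phi$ supplies $\xi',\chi_3,\chi_4$ with $\chi_j\land\neg\delta_j\in B$ for $j=3,4$. Every $\eta\in B$ satisfies $A\eta\lor[\phi]A\eta\in x$. Thus A5-4 gives $A\phi\in x$, a contradiction.
\end{proof}

\begin{theorem}\label{thm.euc}
$\LL_5$ is sound and strongly complete for $\mathbf{K5}$ and for $\mathbf{KD5}$.
\end{theorem}

\begin{proof}
A dead set contains no formula $I\phi$ or $I^R\phi$, so it is satisfied on the one-state reflexive frame. Let $w$ be live. Form $C$ by adding to $C_0$ an unlabelled state $\hat X$ for every nonempty subset $X$ of a cell that is split by all members of $\Delta$. Add a further state $\rho\notin C$, labelled $w$. Define
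\begin{gather*}
R(t)=R^c(t)\ \ (t\in C_0),\qquad R(\hat X)=X,\qquad R(\rho)=R^c(w),\\
R^\bullet(y)=C\ \ (y\in C),\qquad R^\bullet(\rho)=\{y\in C\mid\text{every }\chi\in\sA(w)\text{ splits }R(y)\}.
\end{gather*}
Every set of $R$-successors is a nonempty subset of a cell, so $R$ is serial and Euclidean. By Lemma~\ref{lem.can}, $R\subseteq R^\bullet$. Since all $R^\bullet$-successors lie in $C$, the relation $R^\bullet$ is serial and Euclidean too. Condition (L1) is clear. For (L2), note that each member of $\Delta$ splits $R(y)$ for every $y\in C$. Condition (L3) is Lemma~\ref{lem.euc}. So $\rho$ satisfies $w$.
\end{proof}

\subsection{Symmetric logics}

Here we use an infinite family of rules, which Sec.~\ref{sec.neg} will show cannot be made finite.

\begin{definition}
For $m,n\geq0$, let R-B be the rule
\[
\frac{\bigwedge_{i=1}^nI\chi_i\land\bigwedge_{j=1}^m\neg A\psi_j\to I\phi}
{\bigwedge_{i=1}^nA\chi_i\land\bigwedge_{j=1}^m\neg I\psi_j\to A\phi}.
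\]
Put $\LL_B=\C+\text{R-B}+\text{I-B}$ and $\LL_{TB}=\C+\text{R-B}+\text{I-T}+\text{I-TB}$.
\end{definition}

\begin{theorem}\label{thm.sym}
$\LL_B$ is sound and strongly complete for $\mathbf{KB}$ and $\mathbf{KDB}$, and $\LL_{TB}$ is so for $\mathbf{KTB}$.
\end{theorem}

\begin{proof}
On a symmetric frame, $t\in U(s)$ implies $s\in U(t)$. So if the antecedent of the conclusion of R-B holds at $s$, that of the premise holds throughout $U(s)$. This proves soundness.

For completeness, define $sQt$ on $S^c$ by $\sA(s)\subseteq\sI(t)$ and $\sA(t)\subseteq\sI(s)$. This relation is reflexive and symmetric. It contains $R^c$: if $sR^ct$, then $\sA(s)\subseteq\sI(t)$, and either $t$ is dead, so that $\sA(t)=\emptyset$, or $tR^cs$ by Lemma~\ref{lem.frame}(c). If $I^R\phi\in s$, then R-B ensures that
\[\{I\chi\mid A\chi\in s\}\cup\{\neg A\psi\mid I\psi\notin s\}\cup\{\neg I\phi\}\]
is consistent. So there is $t$ with $sQt$ and $I\phi\notin t$.

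Start from $\lr{S^c,R^c}$. Whenever $sR^ct$ with $s$ live and $t$ dead, delete this arrow, and add a new state labelled $t$, joined to $s$ in both directions and to nothing else. The resulting relation $R$ is serial and symmetric. It satisfies (L1), because the labels of the successors of a live set are unchanged, and every other state has exactly one successor. Let $xR^\bullet y$ iff $\ell(x)Q\ell(y)$. By the preceding paragraph we have a $\mathbf{KDB}$ frame satisfying (L2) and (L3). For $\LL_{TB}$, the relation $R^c$ is already reflexive and symmetric. No arrow is then deleted, and the frame is in $\mathbf{KTB}$. Apply Lemma~\ref{lem.truth}.
\end{proof}

\section{Non-finite Axiomatizability}\label{sec.neg}

A \emph{calculus} is a set of rules $\alpha_1,\dots,\alpha_r/\beta$ made of $\IRI$-formulas, where $r=0$ gives an axiom. Its theorems are the formulas derivable by substitution instances of the rules. They are closed under substitution, so a substitution rule would add nothing. A calculus has \emph{width at most $k$} if each rule contains at most $k$ variables. Every finite calculus has bounded width.

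\begin{theorem}\label{thm.neg}
Let $F$ be $\mathbf{KT}$, $\mathbf{KB}$, $\mathbf{KDB}$ or $\mathbf{KTB}$. No calculus of bounded width has exactly the formulas valid on $F$ as its theorems.
\end{theorem}

The rules of such a calculus would preserve validity on $F$, but need not preserve truth in an individual model or validity on an individual frame. We shall define a nonstandard semantics that refutes a valid formula. We then simulate it inside the standard semantics by translations, one of which acts as a substitution on any given rule instance of small width.

By Thm.~\ref{thm.sym}, $\mathbf{KB}$ and $\mathbf{KDB}$ have the same validities. So it is enough to treat \emph{case T}, where $F=\mathbf{KT}$, and \emph{case B}, where $F$ is $\mathbf{KDB}$ or $\mathbf{KTB}$. In this section all models are based on frames in $F$, and are therefore serial. `Valid' means valid on $F$. Fix $k$ and put $n=4^k+1$.

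\subsection{Pseudo-models}

We first define a model $\N$ with states $E\cup\{z\}$, where $z\notin E$, and with a distinguished state $u\in E$. Its relation $R^\bullet$ is universal, and $R(z)=\{z\}$.
\begin{itemize}
\item In case T, let $E=\{u\}\cup\{a_i,b_i\mid1\leq i\leq n\}$, with
\[R(u)=\{u,z\},\qquad R(a_i)=\{a_i\},\qquad R(b_i)=E\setminus\{a_i\}.\]
\item In case B, let $E=\{a_i,b_i\mid0\leq i\leq n\}$ and $u=a_0$, with
\[R(a_i)=E\setminus\{b_i\},\qquad R(b_i)=E\setminus\{a_i\}.\]
\end{itemize}
For each state $x$ choose a variable $p_x$ true at $x$ alone, and make the other variables false. Write $E_i=E\setminus\{a_i\}$. Statements that a formula splits $E$ or $E_i$ always refer to truth in $\N$.

Since $z$ falsifies every $I\psi$, the formulas $I^R\psi$ and $I\psi$ are equivalent throughout $\N$. For $1\leq i,j\leq n$, exchanging $a_i$ with $a_j$ and $b_i$ with $b_j$ is an automorphism of the frame of $\N$.

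No state of $\N$ has $E$ as its set of $R$-successors. In a pseudo-model, certain states behave as though they had access to such a state.

\begin{definition}
A \emph{pseudo-model} is a pair $(\M,G)$, where $\M$ is a model and $G$ is a set of its states. Its satisfaction relation $\Vdash$ is defined like $\vDash$, except that $x\Vdash I^R\psi$ iff $x\Vdash I\psi$ and at least one of the following holds:
\begin{itemize}
\item $t\nVdash I\psi$ for some $t\in R^\bullet(x)$;
\item $x\in G$ and $\psi$ does not split $E$.
\end{itemize}
Let $\Sigma$ be a set of formulas. In case B, every pseudo-model is \emph{$\Sigma$-good}. In case T, a pseudo-model is \emph{$\Sigma$-good} if, for all $x\in G$ and $t\in R^\bullet(x)$, some $y\in R(t)$ satisfies under $\Vdash$ exactly those members of $\Sigma$ that are true at $(\N,u)$.
\end{definition}

Thus $x\Vdash A\psi$ iff $I\psi$ holds throughout $U(x)$ and, if $x\in G$, the formula $\psi$ also splits $E$.

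\begin{lemma}\label{lem.theta}
Some valid formula $\theta$ fails in a pseudo-model that is $\Sigma$-good for every $\Sigma$.
\end{lemma}

\begin{proof}
\emph{Case T.} Put $\pi_i=p_{a_i}\lor p_z$ and $Y=\bigwedge_{i=1}^nI\pi_i$, and let
\[\phi=\neg p_z\land(Y\to Ip_z),\qquad\theta=\Bigl(\bigwedge_{i=1}^nA\pi_i\land A(\phi\land p_u)\Bigr)\to A\phi.\]
Suppose a state $t$ of a reflexive model satisfies $Y\land I(\phi\land p_u)$. Then $\phi$ is true somewhere in $R(t)$. If it were true throughout $R(t)$, then $Ip_z$ would fail at $t$, and so would $\phi$, although $t\in R(t)$. Thus $t\vDash I\phi$. By Prop.~\ref{prop.abbr}(a), $\theta$ is valid.

In $\N$, the formula $\phi$ holds throughout $E$, since $Y$ fails at every $a_i$ and $b_i$, while $Ip_z$ holds at $u$. Let $\M$ have states $s,u,z$, with both relations the reflexive closure of $\{(s,u),(u,z)\}$. Give $u$ and $z$ their valuations in $\N$, give $s$ that of $z$, and put $G=\{s\}$. On $\{u,z\}$ the operator $I^R$ again coincides with $I$, so $u$ satisfies the same formulas as in $\N$. The pseudo-model is therefore good for every $\Sigma$. Each $\pi_i$, and also $\phi\land p_u$, splits $\{s,u\}$, $\{u,z\}$ and $E$. But $\phi$ does not split $E$. Hence $s\nVdash\theta$.

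\emph{Case B.} Put $\pi=\bigvee_{i=0}^np_{a_i}$ and $Y=\bigwedge_{e\in E}Ip_e$, and let
\[\phi=p_u\lor[\pi]\neg Y,\qquad\theta=\Bigl(\bigwedge_{e\in E}Ap_e\Bigr)\to A\phi.\]
If $t\vDash Y$ in a symmetric model, then $[\pi]\neg Y$ fails throughout $R(t)$. So $\phi$ agrees with $p_u$ there, and $t\vDash I\phi$. Hence $\theta$ is valid.

In $\N$, every member of $E$ satisfies $I\pi\land\neg Y$, so $\phi$ holds throughout $E$. Let $\M$ have two states and universal relations, with all the $p_e$ true at the first state and false at the second. Let $G$ contain both states. Then every $Ap_e$ holds and $A\phi$ fails.
\end{proof}

\subsection{The translations}

Fix a finite set $\Sigma$ that is closed under subformulas, contains every $p_x$, and contains $I\psi$ whenever it contains $I^R\psi$. Fix also $i\in\{1,\dots,n\}$. Let $d$ exceed the modal depth of every member of $\Sigma$, where $I$ and $I^R$ each count once. Choose distinct variables $q,m,o$ not occurring in $\Sigma$.

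Write $[q]^{\leq d}\phi$ for $\bigwedge_{l=0}^d[q]^l\phi$. This formula implies that $\phi$ holds at all states within $d$ steps along $R$. Let $\psi^0$ be the result of replacing every $I^R$ in $\psi$ by $I$. Let $\nu$ range over the conjunctions of literals that assign a truth value to each variable in $\Sigma$. For $e\in E$, define
\begin{align*}
f&=o\land\bigvee\nolimits_\nu[q]^{\leq d}\nu,\\
\kappa&=\begin{cases}o\land\lr qf&\text{in case T},\\ o\land Aq\land\neg A(q\lor[q]f)&\text{in case B},\end{cases}\\
\chi_e&=[q]^{\leq d}\kappa\land\bigwedge_{\psi\in\Sigma,\ \N,e\vDash\psi}\psi^0\land\bigwedge_{\psi\in\Sigma,\ \N,e\nvDash\psi}\neg\psi^0,
\qquad\chi_E=\bigvee_{e\in E}\chi_e,\\
\omega&=\begin{cases}\bot&\text{in case T},\\ q\land[q][q]\neg\chi_E&\text{in case B},\end{cases}\\
g&=m\land\neg o\land[q][q]\neg\chi_{b_i}\land A(\chi_u\lor\omega)\land\neg A(\chi_E\lor\omega).
\end{align*}
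Informally, $\chi_e$ identifies the states that behave like $e$, and $g$ identifies those that will form $G$.

\begin{definition}
The translation $\psi\mapsto\psi^\#$ on $\Sigma$ fixes variables and commutes with $\neg$, $\land$ and $I$. Its remaining clause is
\[(I^R\psi)^\#=(\neg g\land I^R\psi^\#)\lor(g\land I\psi^\#\land\neg H_\psi).\]
Here $H_\psi=\bot$ if $\psi$ does not split $E$, and otherwise
\[H_\psi=\bigwedge_{e\in E_i\setminus\{u\}}A(\bar\psi\lor\chi_e),\qquad
\bar\psi=\begin{cases}\psi^\#&\text{if }\N,u\nvDash\psi,\\ \neg\psi^\#&\text{if }\N,u\vDash\psi.\end{cases}\]
\end{definition}

By a \emph{$\phi$-state} we mean a state at which $\phi$ is true.

\begin{lemma}\label{lem.types}
In any model, for all $\psi\in\Sigma$:
\begin{itemize}
\item[(a)] $I\psi^\#$ is false at every $f$-state.
\item[(b)] If $x\vDash\kappa$, then $U(x)$ contains an $f$-state.
\item[(c)] At a $\chi_e$-state, $\psi^\#$ is true iff $\N,e\vDash\psi$. The $\chi_e$ are pairwise incompatible.
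\item[(d)] No set $R(t)$ contains both an $\omega$-state and a $\chi_E$-state.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Note that $(I^R\psi)^\#$ always implies $I\psi^\#$. An induction therefore shows the following: if $\psi$ has depth at most $l$, and $\nu$ holds within $l$ $R$-steps of $y$, then $\psi^\#$ has at $y$ the value that $\nu$ gives to $\psi$ when all modal subformulas are read as false. Apply this to the $R$-successors of an $f$-state, with $l=d-1$.

(b) In case T this follows from properness. In case B there is $t\in U(x)$ such that $q$ splits $R(t)$ and $q\lor[q]f$ does not. So some member of $R(t)$ satisfies $[q]f$, and $t\vDash f$ by symmetry.

(c) At a $\kappa$-state, $g$ is false because $o$ is true, and $A\psi^\#$ is false by (a) and (b). So $(I^R\psi)^\#$ is equivalent there to $I\psi^\#$, for $I^R\psi\in\Sigma$. By induction, $\psi^\#$ and $\psi^0$ agree at $y$ whenever $\psi$ has depth at most $l$ and $\kappa$ holds within $l$ $R$-steps of $y$. This gives the first claim. The second holds because $\Sigma$ contains the variables $p_e$.

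(d) This is vacuous in case T. In case B, any two members of $R(t)$ are joined by an $R$-path of length two.
\end{proof}

Call a state $t$ \emph{full} if $R(t)$ contains a $\chi_e$-state for every $e\in E_i$. Note that $u$ and $b_i$ are distinct members of $E_i$. In case B, every full state satisfies $\kappa$, by symmetry and because $d\geq1$.

\begin{lemma}\label{lem.guard}
Let $x$ be a $g$-state of a model, and let $\psi\in\Sigma$.
\begin{itemize}
\item[(a)] No member of $\{x\}\cup R(x)$ is full.
\item[(b)] For some $t\in U(x)$, the set $R(t)$ consists of $\chi_E$-states.
\item[(c)] $x\vDash H_\psi$ iff $\psi$ splits $E$ and $\psi^\#$ splits $R(t)$ for every non-full $t\in U(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The conjunct $[q][q]\neg\chi_{b_i}$ handles $R(x)$, which contains $x$ in case T. In case B, $x$ is not full because it falsifies $o$, hence $\kappa$.

(b) Choose $t\in U(x)$ such that $\chi_E\lor\omega$ does not split $R(t)$. Since $\chi_u\lor\omega$ does split it, $\chi_E\lor\omega$ is true throughout $R(t)$, and some member falsifies $\omega$. That member satisfies $\chi_E$. By Lemma~\ref{lem.types}(d), no member satisfies $\omega$.

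(c) Fix $t\in U(x)$. It suffices to show that the formulas $\bar\psi\lor\chi_e$, for $e\in E_i\setminus\{u\}$, all split $R(t)$ iff $t$ is full or $\psi^\#$ splits $R(t)$. By the definition of $g$, the set $R(t)$ contains an $\omega$-state or a $\chi_u$-state.

In the first case it contains no $\chi_E$-state. Then $t$ is not full, and all these formulas agree with $\bar\psi$ on $R(t)$.

In the second case, $\bar\psi$ and all these formulas are false at the $\chi_u$-state, by Lemma~\ref{lem.types}(c). So each of them splits $R(t)$ iff it is true somewhere in $R(t)$. All the disjunctions are true somewhere in $R(t)$ iff $\bar\psi$ is, or every $\chi_e$ with $e\in E_i\setminus\{u\}$ is. The latter alternative says that $t$ is full.
\end{proof}

The next two lemmas are the properties of the translation that we need.

\begin{lemma}\label{lem.commute}
Let $I^R\psi\in\Sigma$, and suppose that $\psi$ splits $E$ iff it splits $E_i$. Then $(I^R\psi)^\#\lra I^R\psi^\#$ is valid.
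\end{lemma}

\begin{proof}
We must show that $H_\psi$ and $A\psi^\#$ agree at every $g$-state. If $\psi$ does not split $E$, both are false, by Lemmas~\ref{lem.guard}(b) and~\ref{lem.types}(c). Otherwise $\psi$ splits $E_i$, so $\psi^\#$ splits $R(t)$ for every full $t$. Now apply Lemma~\ref{lem.guard}(c).
\end{proof}

\begin{lemma}\label{lem.sim}
For $\psi\in\Sigma$, the formula $\psi^\#$ is valid iff $\psi$ holds throughout every $\Sigma$-good pseudo-model.
\end{lemma}

\begin{proof}
\emph{From models to pseudo-models.} Given a model $\K$, let $G$ be its set of $g$-states. Delete from $R^\bullet$ every pair $(x,t)$ with $x\in G$ and $t$ full, and in case B its converse too. By Lemma~\ref{lem.guard}(a), no pair of $R$ is deleted, so the frame remains in $F$. Together with $G$ this defines a pseudo-model $\K^\flat$. We claim that
\begin{equation}\label{eq.flat}
\K,y\vDash\psi^\#\iff\K^\flat,y\Vdash\psi\qquad\text{for all states }y\text{ and all }\psi\in\Sigma.
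\end{equation}
In the induction, only a formula $I^R\psi$ needs attention. For $y\in G$, the state $y$ loses exactly its full $R^\bullet$-successors, and Lemma~\ref{lem.guard}(c) applies. If $y\notin G$ loses no successor, the step is immediate. Otherwise we are in case B and $y$ is full, so $y\vDash\kappa$. Then $U(y)$ contains an $f$-state $t$. Both $y$ and $t$ satisfy $o$, so neither is in $G$, and $t$ remains in $U(y)$ after the deletion. By Lemma~\ref{lem.types}(a) and the induction hypothesis, the two sides reduce to $\K,y\vDash I\psi^\#$ and $\K^\flat,y\Vdash I\psi$, which are equivalent. This proves \eqref{eq.flat}.

In case T, every $R^\bullet$-successor of a $g$-state has a $\chi_u$-state among its $R$-successors. So $\K^\flat$ is $\Sigma$-good, by \eqref{eq.flat} and Lemma~\ref{lem.types}(c). In case B it is good by definition. The implication from right to left follows.

\emph{From pseudo-models to models.} Let $(\M,G)$ be $\Sigma$-good. We build a model $\K$ in three steps.

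First let $\M_1$ be the disjoint union of $\M$ and $\N$. In case T, also add $(t,u)$ to both relations whenever $t$ is an $R^\bullet$-successor in $\M$ of a member of $G$. In $(\M_1,G)$ the states of $\N$ keep their truth values. The states of $\M$ keep their values under $\Vdash$ on $\Sigma$, by induction. Indeed, a state that gains the successor $u$ already had an $R$-successor, hence an $R^\bullet$-successor, agreeing with $u$ on $\Sigma$. For $I^R\psi$ we use here that $I\psi\in\Sigma$.

Second, add $(x,b_i)$ to $R^\bullet$ for each $x\in G$, and in case B add the converse pairs. Make $m$ true exactly on $G$, and $o$ exactly on $\N$.

Third, double the model: replace each state $y$ by two copies $(y,0)$ and $(y,1)$, with both relations and the valuation determined by first coordinates, except that $q$ is true exactly when the second coordinate is $1$. The result $\K$ is based on a frame in $F$. By seriality, $Iq$ holds everywhere, so $[q]$ and $\lr q$ are ordinary necessity and possibility along $R$.

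We now evaluate the auxiliary formulas in $\K$. The copies of $z$ satisfy $f$, and in case T so do the copies of each $a_j$. It follows that every copy of a state of $\N$ satisfies $\kappa$. In case T this is because it has $z$ or some $a_j$ as an $R$-successor, and in case B because it has $z$ as an $R^\bullet$-successor. For $\psi\in\Sigma$, the formula $\psi^0$ involves neither $I^R$ nor $q,m,o$. So at a copy of a state $y$ of $\N$ it has the value of $\psi$ at $(\N,y)$. Since $\chi_e$ implies $o$, it follows that $\chi_e$ holds exactly at the copies of $e$.

Next, $g$ holds exactly at the copies of members of $G$. It fails elsewhere because of $m$. Let $x$ be such a copy. The first three conjuncts of $g$ hold at $x$, since $b_i$ is not $R$-reachable from $\M$. The last holds because $R(b_i)=E_i$. For $A(\chi_u\lor\omega)$, there are two cases.
\begin{itemize}
\item In case T, the $R$-successors of each member of $U(x)$ include a copy of $u$ and a copy of some other state.
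\item In case B, $\omega$ agrees with $q$ on the copies of $\M$, and is false on the copies of $E$. So $\chi_u\lor\omega$ splits the successor sets of the copies of $\M$, and also those of the copies of $b_i$.
\end{itemize}

The full members of $U(x)$ are precisely the copies of $b_i$, since no other member has a copy of $b_i$ as an $R$-successor. Thus passing to $\K^\flat$ deletes exactly the arrows added in the second step. Apart from the values of $q,m,o$, the pseudo-model $\K^\flat$ is therefore the double of $(\M_1,G)$, and doubling plainly preserves $\Vdash$ on $\Sigma$. By \eqref{eq.flat}, if $\psi$ fails somewhere in $(\M,G)$, then $\psi^\#$ fails somewhere in $\K$.
\end{proof}

\subsection{Rules of bounded width}

The translation depends on $i$, but the class of $\Sigma$-good pseudo-models does not. We may therefore choose a different $i$ at each step of a derivation.

\begin{proof}[Proof of Thm.~\ref{thm.neg}]
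Suppose that a calculus of width at most $k$ generates exactly the valid formulas. Take a derivation of the formula $\theta$ of Lemma~\ref{lem.theta}, and choose $\Sigma$ as above so that it contains every line. We show by induction that every line holds throughout every $\Sigma$-good pseudo-model. This contradicts Lemma~\ref{lem.theta}.

Let a line be obtained from a rule $\alpha_1,\dots,\alpha_r/\beta$ under a substitution $\sigma$. For each subformula $\gamma$ of the rule, $\sigma\gamma\in\Sigma$. For each index $i\in\{1,\dots,n\}$, record the truth values at $(\N,a_i)$ and $(\N,b_i)$ of the formulas $\sigma p$, where $p$ occurs in the rule. There are at most $4^k<n$ possible records, so two distinct indices $i,j$ have the same one.

The automorphism exchanging $a_i,b_i$ with $a_j,b_j$ then preserves the truth set of each $\sigma p$, and hence of each $\sigma\gamma$. In particular, $a_i$ and $a_j$ agree on $\sigma\gamma$. Since $a_j\in E_i$, the formula $\sigma\gamma$ splits $E$ iff it splits $E_i$.

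Use the translation for this $i$, and let $\tau$ be a substitution with $\tau p=(\sigma p)^\#$ for the variables of the rule. By induction on $\gamma$, using Lemma~\ref{lem.commute},
\[(\sigma\gamma)^\#\lra\tau\gamma\quad\text{is valid for every subformula }\gamma\text{ of the rule.}\]
By the induction hypothesis on the derivation and Lemma~\ref{lem.sim}, each $(\sigma\alpha_l)^\#$ is valid. So each $\tau\alpha_l$ is valid, and is thus a theorem. By the rule, $\tau\beta$ is a theorem, and is thus valid. Hence $(\sigma\beta)^\#$ is valid. By Lemma~\ref{lem.sim} again, $\sigma\beta$ holds throughout every $\Sigma$-good pseudo-model.
\end{proof}

Thm.~\ref{thm.main} now follows from Thms.~\ref{thm.k}, \ref{thm.trans}, \ref{thm.euc}, \ref{thm.sym} and~\ref{thm.neg}, together with Fan's theorem that $\mathbb{IRIT}$ is sound and strongly complete for reflexive proper bi-frames~\cite[Sec.~4.2]{Fan}.

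\section{Applications}\label{sec.app}

Our results show that R-MIX plays very different roles in Fan's two systems.

\begin{corollary}
$\mathbb{IRIK}$ loses no theorems if R-MIX is restricted to $\text{R-MIX}_2$. For every $N$, however, $\mathbb{IRIT}$ loses theorems if it is restricted to the rules $\text{R-MIX}_n$ with $n\leq N$.
\end{corollary}

\begin{proof}
A-Dis is derivable from I-Dis by $\text{R-MIX}_2$ and propositional reasoning. So the first claim follows from Thm.~\ref{thm.k} and the soundness of $\mathbb{IRIK}$. The second follows from Thm.~\ref{thm.neg}, since the restricted system is finite.
\end{proof}

Fine~\cite{Fine} showed in $\mathbf{S4}$ that second-order ignorance cannot be known, and more generally that $I(I\phi_1\land\dots\land I\phi_n)$ cannot be known. Fan~\cite[Sec.~5]{Fan} verified this semantically for $\mathbf{S4}$ bi-frames, with knowledge interpreted by $R^\bullet$. On reflexive frames, knowledge of $I\psi$ is expressed by $A\psi$. The result can therefore be stated in $\IRI$, and it has a short derivation in our finite system.

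\begin{proposition}
For $n\geq1$, $\LL_4$ proves $\neg A(I\phi_1\land\dots\land I\phi_n)$.
\end{proposition}

\begin{proof}
Let $\psi$ be the conjunction. By replacement and A4-3, $A\psi\to A\phi_j$ is provable for each $j$. By MIX, so is $A\phi_j\to\neg II\phi_j$. Then I-Con gives $A\psi\to\neg I\psi$, while $A\psi\to I\psi$ holds by definition.
\end{proof}

\section{Concluding words}\label{sec.con}

The logic of ignorance and Rumsfeld ignorance now has a strongly complete axiomatization over every class of proper bi-frames in the modal cube. A finite axiomatization exists exactly for $\mathbf K$, $\mathbf{KD}$, and the classes that are transitive or Euclidean. In the other four cases, no choice of schematic rules removes the need for unboundedly many variables.

The negative result concerns calculi in the language $\IRI$ whose rules admit all substitution instances. It says nothing about calculi with auxiliary operators or side conditions. We have also not addressed the multi-agent setting, the opposite inclusion $R^\bullet\subseteq R$, or Fan's separate question about the language with $I^R$ as its only modality.

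\end{document}
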